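# A complexity threshold for single-item lot sizing on identical machines with stationary costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

One item is produced on identical parallel machines of capacity $U$, whose number is written in binary. Costs are linear and stationary: $f$ for each start-up, $r$ for each period a machine is on, and $h>0$ for each unit stored for a period. This is also the classical aggregate planning model with an integer workforce. Scale the costs so that $hU=1$. For fixed rational costs, we prove that the problem is polynomial if $2f\le r(r+1)$, and NP-hard if $r\ge 24$ and $2f\ge (r+11)^2$. For large $r$, the frontier thus lies at $\sqrt{2f}=r+O(1)$. The algorithm runs in time $2^{O(\sqrt f)}$ times a polynomial of the input size. It also solves the all-or-nothing variant of Lasdon and Terjung, for all $f$ and $r$. When $f$ belongs to the input, both tractable cases become NP-hard, and the exponent $\sqrt f$ is optimal under the Exponential Time Hypothesis.

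**Keywords:** lot sizing; capacity acquisition; start-up costs; aggregate planning; proximity; computational complexity.

## 1 Introduction

A plant can meet a peak of demand by switching on more machines or by producing in advance. After the peak, it can switch the machines off or leave them idle until the next one. The last option is seldom free: an empty furnace consumes energy, and a worker without work is paid.

[Rapine et al., 2018a] study this trade-off for one item and identical machines, in a model where idle machines are free. Without energy limits, all the machines are then started in the first period, and they find the best number in time $O(T\log T)$, where $T$ is the length of the horizon. They close by proposing to account for the consumption of idle machines. We ask whether the number of machines can still be planned efficiently once this consumption has a price.

We examine the simplest model in which the question arises. There is a start-up cost $f$, a running cost $r$ and a holding cost $h>0$, all linear and stationary. There is no joint setup cost, and only the demand varies over time. In the Continuous Setup Lot sizing Problem (CSLP), a machine that is on produces any quantity up to its capacity $U$. In the Discrete Lot sizing and Scheduling Problem (DLSP), it produces exactly $U$. The first is the linear aggregate planning model with an integer workforce and without overtime or backlogging. The second is the single-item model of [Lasdon and Terjung, 1971]. When the number of machines is written in binary, we know of no earlier polynomial algorithm or hardness proof for either.

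We obtain three results, stated with the costs scaled so that $hU=1$.

1. The DLSP, and the CSLP with $2f\le r(r+1)$, can be solved in time $2^{O(\sqrt f)}$ times a polynomial of the input size (Theorem 1).
2. The CSLP is NP-hard for every fixed pair of rational costs with $r\ge24$ and $2f\ge(r+11)^2$ (Theorem 2).
3. If $f$ is part of the input, the two problems of Theorem 1 are NP-hard. The factor $2^{O(\sqrt f)}$ cannot be replaced by $2^{o(\sqrt f)}$ unless the Exponential Time Hypothesis (ETH) fails (Theorem 3).

In the original units, the threshold compares two durations. One is $\sqrt{2f/(hU)}$, the economic order interval for a demand equal to the output of one machine. The other is $r/(hU)$, the time after which storing one period's output of a machine has cost as much as producing it. When the first is the shorter, some optimal plan leaves little capacity idle, and lies close to the optimum of a linear program. When it is sufficiently longer, idle periods can be made to multiply integers, and the demand can encode a computation.

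Section 2 reviews related work and Section 3 defines the problems. The algorithm is developed in Section 4 and the reductions in Section 5. Section 6 treats extensions, and Section 7 lists the cases that remain open.

## 2 Literature review

The CSLP is due to [Karmarkar and Schrage, 1985]. The classical hardness proofs for single-item lot sizing [Florian et al., 1980, Bitran and Yanasse, 1982] rely on nonlinear costs or on capacities or costs that vary over time. [Salomon et al., 1991] classify several single and parallel machine variants of the DLSP. The integer model of Lasdon and Terjung has been approached through a reformulation of pseudo-polynomial size [Eppen and Martin, 1987] and through valid inequalities [Vanderbeck and Wolsey, 1992, Gicquel et al., 2012]. Aggregate planning with a continuous workforce is a linear program [Hanssmann and Hess, 1960].

Polynomial algorithms are known when one ingredient of our model is missing. The case $r=0$ of the CSLP is the capacity acquisition problem [Atamtürk and Hochbaum, 2001, Rapine et al., 2018a]. The case $f=0$ is lot sizing with constant batches [Pochet and Wolsey, 1993]. Without inventory, one obtains the right-sizing problem of [Albers and Quedenfeld, 2018].

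The closest work is [Rapine et al., 2018b], which adds running costs, joint setup costs and idle consumption to the model of [Rapine et al., 2018a]. It proves NP-hardness with time-dependent parameters. For stationary energy parameters it gives algorithms polynomial in $T$ and in the number $M$ of machines. A related model with two sources of electricity is studied by [Akbalik et al., 2025]. Our concern is with running times polynomial in $\log M$.

Our algorithm follows the proximity method of [Cook et al., 1986] and [Hochbaum and Shanthikumar, 1990]. Their bounds depend on subdeterminants, which can be exponential in $T$ here. We avoid this dependence by moving the integer and the fractional solution along two different directions.

For hardness, [Lagarias, 1985] treats integer systems with two variables per inequality. [Briański et al., 2025] prove hardness of path-like integer programs with coefficients at most 8, by passing an integer through multiplications and divisions. We use this idea in Section 5.3, but need a different construction, since only one integer can be passed along and it cannot be scaled down. The encoding of truth assignments by residues in Section 5.4 goes back to [Stockmeyer and Meyer, 1973].

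## 3 Problem formulation

The data are the demands $d_1,\dots,d_T\ge0$, the capacity $U>0$, the number $M\ge1$ of machines, and the costs $f,r\ge0$ and $h>0$. All are rational and written in binary. In period $t$, let $m_t$ be the number of machines on, $x_t$ the production and $s_t$ the closing stock, with $m_0=s_0=0$. Write $u^+=\max\{u,0\}$, $u^-=(-u)^+$ and $\Delta_t=m_t-m_{t-1}$. The CSLP is

$$
\begin{aligned}
\min\quad&\sum_{t=1}^T\big(f\Delta_t^++r\,m_t+h\,s_t\big)\\
\text{s.t.}\quad&s_{t-1}+x_t=d_t+s_t&&t=1,\dots,T\\
&0\le x_t\le Um_t&&t=1,\dots,T\\
&s_t\ge0,\quad m_t\in\{0,\dots,M\}&&t=1,\dots,T.
\end{aligned}
$$

The DLSP requires in addition $x_t=Um_t$. A feasible solution is called a *plan*. A stationary unit production cost would only add a constant to the optimum.

We measure quantities in units of $U$ and costs in units of $hU$. **From now on $U=h=1$.** Let $D_t=d_1+\dots+d_t$, and let $\iota_t=m_t-x_t$ be the idle capacity. We assume $D_T>0$, and that a plan exists, which means $D_t\le tM$ for all $t$. We may also assume $M\le\lceil D_T\rceil$.

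**Property 1.** *If each $m_t$ is restricted to a given interval of at most $W$ integers, both problems can be solved in time polynomial in $W$ and the input size.*

**Proof.** In the CSLP, fix $m$ and define
$$\hat s_T=0,\qquad \hat s_{t-1}=(\hat s_t+d_t-m_t)^+.\tag{1}$$
By backward induction, every nonnegative sequence with $s_{t-1}\ge s_t+d_t-m_t$ satisfies $s\ge\hat s$. If $\hat s_0=0$, the production $x_t=\min\{m_t,\hat s_t+d_t\}$ has stock $\hat s$, and it is optimal for $m$. Otherwise $m$ is infeasible.

Each $\hat s_t$ equals $\sum_{u=t+1}^v(d_u-m_u)$ for some $v\ge t$. In the DLSP, $s_t=\sum_{u\le t}(m_u-d_u)$. In both cases the stock of a period has $O(T^2W)$ possible values, and a shortest path over the states $(t,m_t,s_t)$ gives an optimal plan. □

## 4 An exact algorithm below the threshold

We show that a linear program provides intervals for Property 1 whose length does not depend on $M$ or on the demands.

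### 4.1 Preliminaries

We work with cumulative capacities. For a sequence $X$ indexed by $\mathbb Z$, let
$$\kappa_t(X)=X_{t+1}-2X_t+X_{t-1},\qquad \Phi(X)=\sum_{t=1}^TX_t+f\sum_{t\in\mathbb Z}\kappa_t(X)^+.$$

**Definition 1.** *A profile is an integer vector $B=(B_0,\dots,B_T)$ with $B_0=0$ and $0\le B_t-B_{t-1}\le M$. Problem $\mathrm{LP}(B)$ is to minimize $\Phi(X)$ subject to $X_t=0$ for $t\le0$, $X_t=B_T$ for $t\ge T$, and $X_t\ge B_t$ for $0<t<T$. Problem $\mathrm{IP}(B)$ also requires $X$ to be integer.*

Throughout this section we set
$$k=\lfloor\sqrt{2f}\rfloor+1,\qquad L=\operatorname{lcm}(1,\dots,2k).$$
Since $\operatorname{lcm}(1,\dots,n)<3^n$ [Hanson, 1972], we have $L=2^{O(1+\sqrt f)}$.

**Property 2.** *Let $X$ be optimal for $\mathrm{LP}(B)$ or for $\mathrm{IP}(B)$.*

*(i) If $X_t>B_t$, then $\kappa_t(X)\ge-1$.*

*(ii) The inequality $X_t\ge B_t+k$ does not hold in $2k-1$ consecutive periods.*

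*(iii) In the case of $\mathrm{IP}(B)$, all increments $y_t=X_t-X_{t-1}$ lie in $[0,M]$.*

**Proof.** (i) Otherwise lower $X_t$, by 1 in the integer case and by a small amount in the real case. Then $\kappa_t$ stays nonpositive and $\kappa_{t\pm1}$ decrease, so $\Phi$ decreases.

(ii) Otherwise subtract $(k-|t-u|)^+$ from $X_t$, where $u$ is the middle period. The sum of the $X_t$ falls by $k^2>2f$. The only second difference that rises is $\kappa_u$, by 2. Hence $\Phi$ decreases.

(iii) Suppose some increment is negative. Let $v$ be the first index with $y_v<0$. As $X_{v-1}>X_v\ge0$, there is a last $u<v$ with $y_u>0$. For $u\le t<v$ we have $X_t=X_{v-1}>B_v\ge B_t$.

Suppose instead that some increment exceeds $M$. Let $u$ be the last index with $y_u>M$, and let $v>u$ be the first with $y_v<M$. For $u\le t<v$ we have $X_t>B_{u-1}+M(t-u+1)\ge B_t$, and hence $v\le T$.

In either case, subtract 1 from $X_u,\dots,X_{v-1}$. This lowers $y_u$ by 1 and raises $y_v$ by 1, and $y_u,\dots,y_v$ remains nonincreasing. No term $\kappa_t^+$ increases, so $\Phi$ decreases. □

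### 4.2 Structure of an optimal solution

**Definition 2.** *A zigzag is a sequence $c$ with integer breakpoints $0\le p_0<\dots<p_{n+1}\le T$, $n\ge1$, such that:*

- *$c$ is affine between consecutive breakpoints and is zero outside $(p_0,p_{n+1})$;*
- *its values at the apexes $p_1,\dots,p_n$ are nonzero and alternate in sign;*
- *between two consecutive apexes, $c$ vanishes at an integer.*

**Property 3.** *Let $\delta\ne0$ vanish outside $\{1,\dots,T-1\}$. There is a zigzag $c$ with $\|c\|_\infty\ge\|\delta\|_\infty/T$ such that, for all $t$, $c_t$ lies between $0$ and $\delta_t$, and $\kappa_t(c)$ lies between $0$ and $\kappa_t(\delta)$.*

**Proof.** A nonzero vector of a subspace $V$ is *elementary* if every vector of $V$ whose support lies in its support is a multiple of it. Every nonzero $v\in V$ is a sum of at most $\dim V$ elementary vectors whose nonzero entries have the same signs as in $v$ [Rockafellar, 1969]. Apply this to $(\delta,\kappa(\delta))$ in the space of pairs $(c,\kappa(c))$ with $c$ zero outside $\{1,\dots,T-1\}$. One term satisfies all the required inequalities. We show that it is a zigzag.

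Let $p_0<\dots<p_{n+1}$ be the support of $\kappa(c)$. Then $c$ is zero outside $(p_0,p_{n+1})$, and $c_{p_1},c_{p_n}\neq0$. For $1\le j<n$, let $c'$ equal $c$ up to $p_j$, be zero from $p_{j+1}$ on, and be affine in between. It is not a multiple of $c$, and the support of $\kappa(c')$ lies in that of $\kappa(c)$. So some integer $t$ has $c'_t\ne0=c_t$. This forces $p_j<t<p_{j+1}$ and $c_{p_j}\ne0$. Since $c$ is affine on this range, $c_{p_{j+1}}$ has the opposite sign. □

The heights of the apexes may grow geometrically, so a zigzag need not have a small integer multiple. The next proof keeps only a run of highest apexes and repairs its two ends.

**Property 4.** *Let $B,B'$ be profiles with $B_T=B'_T$ and $\|B-B'\|_\infty\le\theta$. For every optimal solution $Y$ of $\mathrm{LP}(B)$, some optimal solution $X$ of $\mathrm{IP}(B')$ satisfies*
$$\|X-Y\|_\infty\le T^2(5L+\theta).$$

**Proof.** Take an optimal $X$ that minimizes $\sum_t|X_t-Y_t|$, and suppose that the bound fails. Let $c$ be given by Property 3 for $\delta=X-Y$. Put $H=\|c\|_\infty$ and $S=H/T>5L+\theta$. Let $p_\alpha,\dots,p_\beta$ be a maximal run of consecutive apexes at which $|c|=H$.

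*Step 1: stocks and start-ups along the run.* On each piece of $[p_{\alpha-1},p_{\beta+1}]$, the slope of $c$ is at least $S$ in absolute value, and $c$ has an integer zero. Thus every nonzero value $c_t$ in this range has $|c_t|\ge S$. Therefore, in this range,
$$c_t>0\ \Rightarrow\ X_t\ge B'_t+5L,\qquad c_t<0\ \Rightarrow\ Y_t\ge B_t+5L.\tag{2}$$
At a positive apex $p$ of the range, $\kappa_p(\delta)\le\kappa_p(c)\le-S$, while $\kappa_p(X)\ge-1$ by Property 2(i). Negative apexes are symmetric. This gives
$$\kappa_p(Y)\ge4L\ \text{ at positive apexes},\qquad\kappa_p(X)\ge4L\ \text{ at negative apexes}.\tag{3}$$
By (2) and Property 2(ii), the distance from an apex of the run to the nearest zero of $c$ on either side is at most $2k-2$. It therefore divides $L$.

*Step 2: two directions.* We define sequences $g$ and $g'$. On $[p_\alpha,p_\beta]$ both equal $(L/H)c$. If $\alpha=1$, they also equal $(L/H)c$ to the left of $p_\alpha$, and we call $p_0$ a *natural end*.

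If $\alpha>1$, let $z$ be the zero between $p_{\alpha-1}$ and $p_\alpha$. Put $a=p_\alpha-z$ and $b=z-p_{\alpha-1}$. The run is maximal, so $b\le a-1$. With $\sigma$ the sign of $c_{p_\alpha}$, define a *ramp* on $t<p_\alpha$ by
$$\sigma L\min\{(t-z)/b,\,1\}\quad\text{for }p_{\alpha-1}\le t<p_\alpha,\qquad 0\quad\text{for }t<p_{\alpha-1}.$$
For $t<p_\alpha$, if $\sigma>0$ let $g$ be the ramp and $g'=0$. If $\sigma<0$ let $g'$ be the ramp and $g=0$. To the right of $p_\beta$ use the mirror construction, with $p_{n+1}$ a natural end if $\beta=n$.

Both sequences are integer and bounded by $L$ in absolute value. Their nonzero values lie in $[p_{\alpha-1},p_{\beta+1}]$ and have the sign of $c$. By (2), $X-g$ is feasible for $\mathrm{IP}(B')$ and $Y+g'$ is feasible for $\mathrm{LP}(B)$. The ramp sums to $\sigma L(a-1-b)$, so for either sign
$$\sum_tg_t\ge\sum_tg'_t.\tag{4}$$

*Step 3: start-up costs.* Apart from natural ends, $\kappa_t(g)>0$ only at negative apexes, and $\kappa_t(g')<0$ only at positive apexes. Indeed, on the run both sequences are affine between the apexes and take their extreme values $\pm L$ there. To the left of $p_\alpha$, when $\alpha>1$ and $\sigma>0$, the ramp has a positive second difference only at $p_{\alpha-1}$, and $g'$ has no negative one. The other cases are symmetric.

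We claim that for every $t$
$$\kappa_t(X-g)^++\kappa_t(Y+g')^+\le\kappa_t(X)^++\kappa_t(Y)^+-\kappa_t(g)+\kappa_t(g').\tag{5}$$
At a natural end, $\kappa_t(g)=\kappa_t(g')$ lies between $0$ and $\kappa_t(X)-\kappa_t(Y)$, and (5) follows from convexity. Elsewhere we have $\kappa_t(X-g)^+\le\kappa_t(X)^+-\kappa_t(g)$. This is immediate if $\kappa_t(g)\le0$, and otherwise it follows from (3) and $\kappa_t(g)\le4L$. In the same way $\kappa_t(Y+g')^+\le\kappa_t(Y)^++\kappa_t(g')$. This proves (5).

The second differences of a finitely supported sequence sum to zero. Hence (4) and (5) give
$$\Phi(X-g)+\Phi(Y+g')\le\Phi(X)+\Phi(Y).$$
As $Y$ is optimal, $X-g$ is optimal too. But $g\ne0$ and each $g_t$ lies between $0$ and $\delta_t$, so $X-g$ is closer to $Y$ than $X$ is. This is a contradiction. □

For an illustration of Step 2, let $c$ be proportional to $(0,-2,0,2,4,6,3,0)$. The run is the single positive apex, with $a=3$ and $b=1$. In units of $L/6$, we get $g=(0,-6,0,6,6,6,3,0)$ and $g'=(0,0,0,0,0,6,3,0)$. The two directions act in different periods. Inequality (4) compares their holding costs only because $h$ is stationary.

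The next property is the source of the threshold.

**Property 5.** *If $2f\le r(r+1)$, the CSLP has an optimal plan with $\iota_t<T$ for all $t$.*

**Proof.** Let $\gamma(\ell)=r\ell-\ell(\ell-1)/2$ and $\ell^*=\lfloor r\rfloor+1$. Then $\gamma(\ell)\ge0$ for $1\le\ell\le\ell^*$, and
$$2\gamma(\ell^*)=(r+\tfrac12)^2-(\ell^*-r-\tfrac12)^2\ge r(r+1)\ge2f.$$
Take an optimal plan with $\sum_tm_t$ minimum, and suppose $\iota_t\ge T$. Put $m_{T+1}=0$, and let $\ell\le\ell^*$ be maximal such that $m_t,\dots,m_{t+\ell-1}\ge1$. Switch off one machine in these $\ell$ periods. For $t<u<t+\ell$, move the quantity $\min\{1,x_u\}$ from period $u$ to period $t$. This is feasible because $\iota_t\ge\ell$.

Running and holding costs together fall by at least $\gamma(\ell)$. If $\ell<\ell^*$, then $m_{t+\ell}=0$ and no start-up is added. If $\ell=\ell^*$, at most one is added. So the new plan is optimal and has a smaller $\sum_tm_t$, a contradiction. □

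### 4.3 Description of the algorithm

For a nondecreasing vector $A=(A_0,\dots,A_T)$ with $A_0=0$, define
$$\overline A_t=\max_{u\ge t}\big(\lceil A_u\rceil-M(u-t)\big).$$
An integer sequence with increments in $[0,M]$ dominates $A$ if and only if it dominates $\overline A$. The increments of $\overline A$ lie in $[0,M]$, so $\overline A$ is a profile when $\overline A_0=0$.

*The DLSP.* An optimal plan produces exactly $\lceil D_T\rceil$, since otherwise a machine could be removed from the last active period. For such a plan, with $X_t=m_1+\dots+m_t$, the cost is $\Phi(X)$ plus a constant. By Property 2(iii), the DLSP is therefore $\mathrm{IP}(\overline D)$. We solve $\mathrm{LP}(\overline D)$. Property 4 with $\theta=0$ confines each $m_t$ to an interval of length $O(T^2L)$, and we apply Property 1.

*The CSLP with $2f\le r(r+1)$.* Consider the optimal plan $m^*$ of Property 5. Its final stock is zero, since holding is costly. Let $X^*$ be its cumulative capacity, and put $I_t=\iota_1+\dots+\iota_t\le T^2$. Then $N=X^*_T=D_T+I_T$ is an integer in $[D_T,D_T+T^2]$. Define
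$$B'=\overline{D+I},\qquad B=\overline{(D_0,\dots,D_{T-1},N)}.$$
We have $0\le B\le B'\le X^*$ and $B'\le B+T^2$. So both are profiles, and both end at $N$. The optimal cost is $\Phi(X^*)+C$, where $C=rN-\sum_t(D_t+I_t)$.

Let $X$ be any optimal solution of $\mathrm{IP}(B')$. Its increments $m_t$ lie in $[0,M]$. The sequence $s=X-D-I$ is nonnegative, has $s_0=0$, and satisfies $s_{t-1}\ge s_t+d_t-m_t$. It thus dominates the stock (1). Hence $m$ yields a plan of cost at most $\Phi(X)+C\le\Phi(X^*)+C$, and this plan is optimal.

The profile $B'$ is unknown, but $B$ depends on $N$ alone. The algorithm tries each integer $N\in[D_T,D_T+T^2]$ for which $B_0=0$:

- Step 1. Compute an optimal solution $Y$ of $\mathrm{LP}(B)$.
- Step 2. Apply Property 1 with $|m_t-(Y_t-Y_{t-1})|\le2T^2(5L+T^2)$.

It returns the best plan found. By Property 4 with $\theta=T^2$, this plan is optimal. We have proved the following.

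**Theorem 1.** *The DLSP, and the CSLP with $2f\le r(r+1)$, can be solved in time $2^{O(\sqrt f)}$ times a polynomial of the input size. In particular they are polynomial for fixed costs, and more generally for $f=O(\log^2T)$.*

## 5 NP-hardness results

Both reductions go through an auxiliary problem on a chain of integers. We embed it by means of prices, which play the role of a dual solution.

### 5.1 Preliminaries

Given prices $q_1,\dots,q_T$, set $q_{T+1}=0$ and
$$\mu_t=\sum_{u<t}(q_u-r),\qquad\nu_t=1+q_t-q_{t+1}.$$

**Property 6.** *If $\mu_{T+1}=f$, every plan costs $\sum_tq_td_t+R$, where*
$$R=\sum_{t=1}^T\Big(q_t\iota_t+\nu_ts_t+\mu_t\Delta_t^++(f-\mu_t)\Delta_t^-\Big).\tag{6}$$

**Proof.** Substitute $d_t=m_t-\iota_t+s_{t-1}-s_t$. The cost minus $\sum q_td_t$ equals
$$\sum q_t\iota_t+\sum\nu_ts_t+f\sum\Delta_t^+-\sum(q_t-r)m_t.$$
Summation by parts gives $\sum(q_t-r)m_t=\sum(\mu_{T+1}-\mu_t)\Delta_t$, and (6) follows. □

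### 5.2 From chains to lot sizing instances

**Definition 3.** *A chain has $n\ge2$ stages, with integer arms $a_i\ge b_i\ge2$, $a_n=b_n$, and integer offsets $\beta_1,\dots,\beta_{n-1}$. For $z\in\mathbb Z^n$, let $\varepsilon_i=b_iz_i-a_{i+1}z_{i+1}-\beta_i$. We use two kinds of chains.*

- *A pinned chain has $b_i\le r$ and $a_i(a_i+1)\le2f$ for all $i$. Its cost is $\Gamma(z)=\sum_i|\varepsilon_i|+|z_n|$.*
- *A free chain has $a_i=b_i$ for all $i$. Its first and last arms equal $F$ and the others are smaller, where $F^2=2f$ and $F\le r$. Its cost is $\Gamma(z)=\sum_i|\varepsilon_i|$.*

Take a chain and a positive integer $Z\ge\max_i|\beta_i|$. We build the horizon from *intervals*. Inside an interval the price rises by 1 per period, and only the last period has a demand. Let $\Lambda$ be the length of the longest interval, and put $N_i=4\Lambda Z\,i$ and $M=2N_n$. The variable $z_i$ will be represented by running $N_i+(-1)^iz_i$ machines.

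**Junctions.** Junction $i$, for $1\le i<n$, is one interval whose periods are numbered $j=-b_i,\dots,a_{i+1}-1$. Period $j$ has price $r+j+\frac12$. The demand is $b_iN_i+a_{i+1}N_{i+1}+(-1)^i\beta_i$. If $\mu=b_i^2/2$ in its first period, then $\mu=j^2/2$ in period $j$, and $\mu=a_{i+1}^2/2$ just after the junction.

**Gears.** The junctions are placed in order. If $1<i<n$ and $a_i>b_i$, a *gear* is inserted before junction $i$. It is a nonempty sequence of intervals. An interval of length $\ell$ in it has prices $0,\dots,\ell-1$ and demand $(\ell-\frac12)N_i$. The lengths must satisfy three conditions:

- (G1) $\mu=b_i^2/2$ just after the gear;
- (G2) $b_i/2\le\mu_t\le f-b_i/2$ in all its periods;
- (G3) its last price is at least $r-b_i+\frac12$.

**Ends of a free chain.** The horizon opens with one period of price $r+f$ and demand $2N_1$, so that $\mu_2=f=b_1^2/2$. It closes with junction $n-1$.

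**Ends of a pinned chain.** The horizon opens with an interval of prices $r,\dots,r+a_1$ and demand $(a_1+\frac12)N_1$. This gives $\mu_1=\mu_2=0$ and brings $\mu$ to $a_1(a_1+1)/2$. A gear for stage 1 follows. After junction $n-1$ comes a *tail* of $\lceil2f\rceil$ intervals of one period. Each has demand $N_n$ and price $r+(f-a_n^2/2)/\lceil2f\rceil$.

In both cases the demands are nonnegative integers, $\mu_{T+1}=f$, $q_t\ge0$ and $0\le\mu_t\le f$. The price never rises from the end of one interval to the start of the next. Hence $\nu_t\ge1$ in the last period of an interval, and $\nu_t=0$ elsewhere. All terms of (6) are thus nonnegative.

**Property 7.** *Assume that the required gears exist.*

*(i) For every plan there is $z\in\mathbb Z^n$ with $R\ge\Gamma(z)/2$.*

*(ii) Let $z\in\mathbb Z^n$ satisfy $\|z\|_\infty\le Z$, with $z_n=0$ if the chain is pinned. Then some plan has $R=\Gamma(z)/2$. For a free chain, this plan has no idle capacity.*

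**Proof.** (i) Let $\lambda_1$ be the number of machines on in the first period of junction 1. Let $\lambda_{i+1}$ be their number in the last period of junction $i$. Define $z$ by $\lambda_i=N_i+(-1)^iz_i$. Write $J$ for junction $i$, $G$ for the gear before it (possibly absent), and $j(t)$ for the number of period $t$ within $J$. For $i>1$,
$$\sum_{t\in J}m_t=b_i\lambda_i+a_{i+1}\lambda_{i+1}+b_i\sum_{t\in G}\Delta_t-\sum_{t\in J}j(t)\Delta_t.$$
By flow balance, the left side equals the demand of $J$ plus $\sum_{t\in J}\iota_t+s_{\rm out}-s_{\rm in}$, where $s_{\rm in}$ and $s_{\rm out}$ are the stocks entering and leaving $J$. Also, $b_i\lambda_i+a_{i+1}\lambda_{i+1}$ equals this demand plus $(-1)^i\varepsilon_i$. Therefore
$$|\varepsilon_i|\le\sum_{t\in J}\iota_t+s_{\rm in}+s_{\rm out}+b_i\sum_{t\in G}|\Delta_t|+\sum_{t\in J}|j(t)|\,|\Delta_t|.$$
For $i=1$ the same relations hold without the terms $\Delta_t$ of the gear and of the first period of $J$. For a pinned chain, flow balance in the first period $t$ of the tail gives
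$$|z_n|\le\iota_t+s_{t-1}+s_t+|\Delta_t|.$$

Add these inequalities and compare the result with $2R$.

- Each $\iota_t$ occurs at most once, in a period with $q_t\ge\frac12$.
- Each stock occurs at most twice, in a period with $\nu_t\ge1$.
- Each $|\Delta_t|$ occurs at most once, with a coefficient at most $2\min\{\mu_t,f-\mu_t\}$. In a gear this is (G2). In a junction it follows from $|j|\le j^2$ and $|j|(|j|+1)\le2f$. In the tail it follows from $a_n\ge2$ and $a_n(a_n+1)\le2f$.

Hence $\Gamma(z)\le2R$.

(ii) Run $\lambda_i=N_i+(-1)^iz_i$ machines in the periods $j\ge0$ of junction $i-1$, in the gear of stage $i$, and in the periods $j<0$ of junction $i$. The capacity of junction $i$ then exceeds its demand by $e=(-1)^i\varepsilon_i$. If $e>0$, delay $e$ start-ups from period $j=0$ to period $j=1$. If $e<0$, advance $|e|$ of them to period $j=-1$. There are enough start-ups, because
$$|e|\le(\Lambda+1)Z\le\lambda_{i+1}-\lambda_i.$$
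The junction now meets its demand at full capacity. Since $\mu=0$ at $j=0$ and $\mu=\frac12$ at $j=\pm1$, it contributes $|\varepsilon_i|/2$ to $R$.

In a gear interval of length $\ell$, produce at full capacity except in the first period. That period produces $N_i/2-(\ell-1)(-1)^iz_i$, which lies in $[0,\lambda_i]$. Its idle capacity has price zero.

Treat the opening interval of a pinned chain in the same way, with $\lambda_1$ machines from period 2 on and $m_1=x_1$. Its start-ups contribute nothing, since $\mu_1=\mu_2=0$. In the tail, run $N_n$ machines at full capacity. For a free chain, set $m_1=x_1=2N_1$. The shutdowns in period 2 contribute nothing, since $\mu_2=f$.

Every interval ends with zero stock, so $R=\Gamma(z)/2$. □

Consequently, suppose $\Gamma\ge\Gamma_0$ on $\mathbb Z^n$, and that whenever $\Gamma_0$ is attained, it is attained by a vector allowed in (ii). Then $\Gamma_0$ is attained if and only if some plan costs at most $\sum_tq_td_t+\Gamma_0/2$.

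### 5.3 Case with $r\ge24$ and $2f\ge(r+11)^2$: fixed costs

Fix such rational costs, and put
$$\rho=r+\tfrac12,\qquad\eta=\lceil(\rho+1)/8\rceil,\qquad a=8\eta.$$
Then $\rho+1\le a<r+\frac{19}2$, so $a(a+1)<(r+10)^2$. We also have $6\eta\le r$. Indeed $\eta\ge4$, the case $\eta=4$ is our assumption, and $\eta\ge5$ gives $r>8\eta-\frac{19}2\ge6\eta$.

**Property 8.** *Let $b\in\{4\eta,6\eta\}$ and $\mu^0\in\{a^2/2,\,a(a+1)/2\}$. There is a gear that starts with $\mu=\mu^0$ and satisfies (G1)–(G3) for $b_i=b$.*

**Proof.** A gear interval of length $\ell$ changes $\mu$ by
$$\varphi(\ell)=\ell(\ell-1)/2-\ell r=\ell(\ell-2\rho)/2.$$
If it starts with $\mu=\rho^2/2+\omega$, then $\mu=\omega+(j-\rho)^2/2$ after $j$ periods. So $\mu$ stays at least $\omega$, and at most the larger of its two end values. The gear starts with $\omega_0=\mu^0-\rho^2/2>\rho$.

Give the last interval the length $\ell_1=\lceil\rho-b+1\rceil$, which ensures (G3). Condition (G1) requires this interval to start with
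$$\omega_1=\tfrac12\big(b^2-(\rho-\ell_1)^2\big).$$
Since $b-2<\rho-\ell_1\le b-1$, we have $b/2\le\omega_1\le2\rho$. The earlier intervals must contribute the total $\omega_1-\omega_0=b^2/2-\varphi(\ell_1)-\mu^0$. As $a$ and $b$ are even, this number belongs to $\mathbb Z+r\mathbb Z$.

Let $\ell_0$ be an integer nearest to $2\rho$. Consider the three *moves* $\varphi(\ell_0-1)$, $\varphi(\ell_0)$ and $\varphi(\ell_0+1)$. The first is negative, the last is positive, and each has absolute value at most $\frac34(2\rho+\frac32)\le2\rho$. The moves are rational and of both signs, so their finite sums form a group. Since $\varphi(\ell+1)-\varphi(\ell)=\ell-r$, this group contains $\ell_0-1-r$ and $\ell_0-r$, and hence $\mathbb Z+r\mathbb Z$. Thus some finite collection of moves sums to $\omega_1-\omega_0$.

Order the collection as follows. If the current value $\omega$ is at most $\omega_1+2\rho$ and a nonnegative move remains, use one. Otherwise use a negative move. When $\omega>\omega_1+2\rho$, a negative move must remain, and it leaves $\omega$ above $\omega_1$. When only negative moves remain, $\omega$ decreases to $\omega_1$. Therefore
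$$\min\{\omega_0,\omega_1\}\le\omega\le\max\{\omega_0,\omega_1+4\rho\}$$
throughout. It follows that $b/2\le\mu\le\max\{\mu^0,\rho^2/2+6\rho\}<(r+10)^2/2\le f-b/2$, which is (G2). □

The lengths of these gears depend only on $r$, so they are constants of the reduction.

We reduce from Subset Sum [Karp, 1972]. Given positive integers $A_1,\dots,A_p$ and a target $0\le A_0\le\sum_{l\ge1}A_l$, it asks whether $\sum_l e_lA_l=A_0$ for some $e\in\{0,1\}^p$.

We describe a pinned chain backward, from stage $n$ to stage 1. A stage has *type* $(a',b')$ if its arms are $2\eta a'$ and $2\eta b'$. We use the types $(3,3)$, $(1,1)$, $(4,2)$ and $(4,3)$. Property 8 supplies the gears of the last two.

Let $v$ be a variable whose type has first entry $a'$, and let $v'$ be the next variable listed, whose type has second entry $b'$. Between them we can place either of two *links*, for any integer $\gamma$:

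- The link $b'v'-a'v=\gamma$ has offset $2\eta\gamma$. It costs $0$ if it holds, and more otherwise.
- The link $b'v'-a'v\in\{\gamma,\gamma+1\}$ has offset $2\eta\gamma+\eta$. It costs $\eta$ if it holds, and more otherwise.

Let $\Gamma_0$ be $\eta$ times the number of links of the second kind. Then $\Gamma\ge\Gamma_0$, with equality exactly when $z_n=0$ and all links hold.

Stages of type $(3,3)$ are called *registers*. Stage $n$ is a register, with value $0$. Two steps lead from a register $v$ to a new register $v'$. In both, $e\in\{0,1\}$ is the parity of $v$, and $w$ is a new variable of type $(4,2)$.

**Copy step with sign $\sigma=\pm1$.** The links are
$$2w-3v\in\{0,\sigma\},\qquad3v'-4w\in\{0,\sigma\}.$$
Parity forces $2w=3v+\sigma e$. Divisibility by 3 then forces $3v'-4w=\sigma e$. The unique solution has $v'=2v+\sigma e$, and $v'$ again has parity $e$.

**Choice step.** We impose
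$$2w-3v\in\{0,-1\},\qquad3v'-4w\in\{0,\dots,5\}.$$
The second condition is realized by five links with values $\{0,1\}$, through four stages of type $(1,1)$. Now $4w=6v-2e$, so $-2e\le3(v'-2v)\le5-2e$. The solutions are $v'=2v$ and $v'=2v+1$.

A choice step followed by $K$ copy steps, with signs $\sigma_1,\dots,\sigma_K$, maps $v$ to either $2^{K+1}v$ or $2^{K+1}v+C$, where
$$C=2^K+\sum_{j=1}^K\sigma_j2^{K-j}.$$
By a choice of signs, $C$ can be made any odd integer between $1$ and $2^{K+1}-1$.

Let $E$ be minimal with $3^E>\sum_{l\ge1}A_l$, and let $K$ be minimal with $2^K\ge3^E$. For $l=1,\dots,p$, choose an odd positive $C_l<2\cdot3^E$ such that
$$2^{(K+1)(p-l)}C_l\equiv A_l\pmod{3^E},$$
and append the corresponding $K+1$ steps. The possible values of the last register are
$$v=\sum_{l=1}^pe_l\,2^{(K+1)(p-l)}C_l\equiv\sum_{l=1}^pe_lA_l\pmod{3^E},\qquad e\in\{0,1\}^p.$$
Finally append variables $u_0,\dots,u_E$ of type $(4,3)$, with the links
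$$3u_0-3v=-3A_0,\qquad3u_j-4u_{j-1}=0\quad(j=1,\dots,E).$$
They have an integer solution exactly when $3^E$ divides $v-A_0$. By the choice of $E$, this means $\sum_le_lA_l=A_0$. The variable $u_E$ is stage 1, and Property 8 supplies its gear as well.

Thus $\Gamma_0$ is attained exactly for the positive instances of Subset Sum. The chain has $O(pK)$ stages. In any solution of the links, all values are at most $2^{(K+1)(p+1)+3}$ in absolute value, so $Z$ can be taken of polynomial length. Property 7 completes the reduction.

**Theorem 2.** *Fix rational costs with $r\ge24$ and $2f\ge(r+11)^2$. The CSLP with these costs, $U=h=1$ and integer demands is NP-hard.*

### 5.4 Case with $f$ in the input: optimality of the exponent

ETH implies that 3-SAT on $p$ variables cannot be solved in time $2^{o(p)}$ [Impagliazzo and Paturi, 2001]. We encode such a formula, with $p\ge4$, in a free chain whose arms are $O(p)$.

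Split the variables into $\lceil p/\lfloor\log_2p\rfloor\rceil$ groups of size at most $\lfloor\log_2p\rfloor$. Assign to the groups the smallest primes greater than $p$, one each. By Chebyshev's estimates these primes are $O(p)$. An integer $y$ encodes a truth assignment: the group with prime $\pi$ receives the low-order bits of $y\bmod\pi$. By the Chinese remainder theorem, every assignment is encoded.

A clause involves $e\le3$ groups, with primes $\pi_1,\dots,\pi_e$. Each tuple of residues $(u_1,\dots,u_e)$ that falsifies it is called a *pattern*. We say that $y$ *matches* the pattern if $y\equiv u_l\pmod{\pi_l}$ for all $l$. There are polynomially many patterns. The formula is satisfiable exactly when some $y$ matches none of them.

A sequence of residue classes $c_i+a_i\mathbb Z$ defines a chain with $b_i=a_i$ and $\beta_i=c_{i+1}-c_i$. With $H_i=c_i+a_iz_i$, we have $\sum_i|\varepsilon_i|=\sum_i|H_{i+1}-H_i|$. This is the length of a walk that visits the classes in order.

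Let $P$ be the least power of 3 exceeding six times the largest prime, and let $F$ be the least power of 2 exceeding $P$. The sequence starts with $F\mathbb Z$, followed by the *anchor* $P\mathbb Z$. We then treat the patterns one at a time. If the last anchor is $O+P\mathbb Z$, append the classes
$$O+u_l+\sum_{j\le l}(\pi_j-1)+\pi_l\mathbb Z\qquad(l=1,\dots,e),$$
followed by the new anchor $O+w+P\mathbb Z$, where $w=\sum_{l\le e}(\pi_l-1)-1$. Let $\Gamma_0$ be the sum of the widths $w$ of all patterns. The sequence ends with $\Gamma_0+F\mathbb Z$. For $r=f=F^2/2$, this is a free chain.

**Property 9.** *Every walk has length at least $\Gamma_0$. A walk of length $\Gamma_0$ exists if and only if the formula is satisfiable.*

**Proof.** Since $P>2w$, a walk between consecutive anchors has length at least $w$. Equality holds exactly when it is nondecreasing and advances by $w$. So a walk of length $\Gamma_0$ visits each anchor $O+P\mathbb Z$ at $O+y$, for one common integer $y$.

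Among nondecreasing walks from $O+y$, the one that always moves to the first available point of the next class ends lowest. Its $l$-th move has length at most $\pi_l-1$. If all earlier moves had maximal length, the $l$-th has maximal length exactly when $y\equiv u_l\pmod{\pi_l}$. This walk therefore passes $O+y+w$ exactly when $y$ matches the pattern.

A walk of length $\Gamma_0$ thus gives a satisfying assignment. Conversely, encode a satisfying assignment by an integer $y$ divisible by $FP$. This is possible because $F$, $P$ and the primes are pairwise coprime. The moves above then give a nondecreasing walk from $y$ to $y+\Gamma_0$ through all the classes. □

We can take $y$ nonnegative and smaller than $FP$ times the product of the primes. Hence $Z$ has polynomial length, and Property 7 yields an instance of polynomial size with $\sqrt f=O(p)$. The plan of Property 7(ii) has no idle capacity, so the reduction applies to the DLSP as well. The costs $r=f$ satisfy $2f\le r(r+1)$.

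**Theorem 3.** *The DLSP and the CSLP are NP-hard when $U=h=1$ and $r=f$ is an integer given in unary. Unless ETH fails, neither can be solved on these instances in time $2^{o(\sqrt f)}$ times a polynomial of the input size.*

## 6 Extension to workforce planning, energy limits and approximation

*Workforce planning.* Read machines as workers and $r$ as the wage. Let hiring cost $f_1\ge0$ and dismissal cost $f_2\ge0$, with no initial workforce. If everyone is dismissed at the end of the horizon, the numbers of hirings and dismissals are equal. The model is then the CSLP with $f=f_1+f_2$, and all three theorems apply.

If the final dismissals are not charged, Theorem 2 still holds with $f=f_1+f_2$. The proof of Property 6 gives the same expression (6), provided $\mu_{T+1}=f_1$. It suffices to give the tail the price $r+(f_1-a_n^2/2)/\lceil2f\rceil$. This price lies within $\frac12$ of $r$, and $\mu$ stays in $[0,f]$, so Property 7 is unchanged.

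*Energy limits.* Theorem 2 applies to any energy-constrained model that includes our three costs, because the limits can be taken large enough to be inactive. In particular, unless P = NP, the general model of [Rapine et al., 2018b] has no algorithm polynomial in the binary input size, even when all costs and energy parameters are stationary. On the positive side, suppose that a stationary energy limit bears only on a consumption per running machine that does not depend on its load. The limit is then a bound $M$, and Theorem 1 applies under its cost condition.

*Approximation.* The hardness is weak, by Property 1 with $W=M+1$. The CSLP also has a fully polynomial approximation scheme for all costs. If $M\le T^2/\epsilon$, use Property 1. Otherwise $\lceil D_T\rceil>T^2/\epsilon$, so every plan runs more than $T/\epsilon$ machines in some period and costs at least $(f+r)T/\epsilon$. Rounding up the $m_t$ in an optimal solution of the linear relaxation adds at most $(f+r)T$, and gives a $(1+\epsilon)$-approximation.

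## 7 Conclusion and perspectives

Charging for idle machines changes the nature of the capacity acquisition problem. With three fixed, linear and stationary costs, the CSLP is polynomial for $2f\le r(r+1)$, and NP-hard for $r\ge24$ and $2f\ge(r+11)^2$. The DLSP is polynomial for all fixed costs. For fixed costs, the hardness therefore comes from the option of leaving a machine on without using it.

The classification leaves two regions open. One is the strip $r(r+1)<2f<(r+11)^2$. The other is the range $0<r<24$ above the threshold. We have not tried to optimize the constants 11 and 24. Our algorithm does not cover time-dependent costs, backlogging, or energy limits that depend on the load or on start-ups. It would also be useful to turn Property 4 into valid inequalities for multi-item models, in which our problem appears as a relaxation.
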